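# Which column sufficient matrices belong to Q₀, and how hard it is to tell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient matrices belong to Eaves' class L, and hence to Q₀. Column sufficient matrices need not. We characterize those that belong to Q₀ by a relaxation of Eaves' condition that can be checked in polynomial time on each extreme ray of the cone SOL(0, M). Given the supports of z and Mz at a relative interior point z of this cone, membership in Q₀ and in L can then be decided in time Φ times a polynomial, where Φ is the number of faces of the cone. Under the Strong Exponential Time Hypothesis, the exponent of Φ cannot be lowered. We also prove that, for any fixed κ > 0, every class containing P∗(κ) and contained in Q₀ is coNP-hard to recognize. Both lower bounds hold for copositive, column sufficient matrices that differ from a positive semidefinite matrix in one entry.

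## 1. Introduction

The linear complementarity problem $(q,M)$, with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, asks for a vector $x$ satisfying

$$x\ge 0,\qquad q+Mx\ge 0,\qquad x^T(q+Mx)=0 .$$

We write $\mathrm{SOL}(q,M)$ for its solution set. The class $\mathrm Q_0$ consists of the matrices for which the problem is solvable whenever its inequalities are consistent. Our general reference is [6].

Eaves [10] identified a large subclass L of $\mathrm Q_0$ by requiring a dual certificate for every nonzero solution of $(0,M)$. Adler, Cottle and Verma [1] proved that L contains the sufficient matrices of [7], and later extended this to the row sufficient matrices [2]. On the column side they proved that a column sufficient $\mathrm Q_0$-matrix has bounded solution sets for all strictly feasible $q$. Such a matrix may still lie outside L.

This paper asks how much further these inclusions can be taken. What should replace Eaves' condition for column sufficient matrices? And can the inspection of homogeneous solutions, one at a time, be avoided?

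Theorem 4.1 answers the first question. The test for $\mathrm Q_0$ that comes from [1] can involve $2^{n-1}$ complementary cones even when $\mathrm{SOL}(0,M)$ is a single ray. Ours needs at most $(n+1)^2$ linear programs per extreme ray. An earlier finite test, valid for all $\mathrm P_0$-matrices, is due to Aganagić and Cottle [3].

Two lower bounds answer the second question. Recall that the sufficient matrices form the union of the classes $\mathrm P_*(\kappa)$, $\kappa\ge0$ [16, 22], and that $\mathrm P_*(0)$ is the polynomially recognizable class of positive semidefinite matrices. Theorem 4.2 shows that for $\kappa>0$ *every* class between $\mathrm P_*(\kappa)$ and $\mathrm Q_0$ is coNP-hard. Thus, unless P = NP, no polynomially recognizable subclass of $\mathrm Q_0$ can replace L in the theorem of [1]. Theorem 4.3 shows, under the Strong Exponential Time Hypothesis, that the number of faces of $\mathrm{SOL}(0,M)$ enters the running time of our test with the best possible exponent.

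It is known that recognizing P-matrices [8] and row or column sufficient matrices [21] is coNP-complete. The closest result to Theorem 4.2 is that of Ma, Végh and Vladu [17, Theorem 1.3], who show that every class between P and $\mathrm P_0$ is coNP-hard. That statement does not cover L or $\mathrm Q_0$, which are not contained in $\mathrm P_0$. Nor does it cover inputs already known to be column sufficient, as all of ours are.

Our reductions turn a degenerate vertex of a polytope into a failure of Eaves' condition. The hardness of detecting degeneracy goes back to [5]. For Theorem 4.3 we also borrow the idea of a deformed product of polytopes [4], and two devices of Williams: splitting the variables of a formula into blocks [23], and compressing coordinates by Chinese remaindering [24].

## 2. Notation and terminology

The support of a vector $x$ is $\sigma(x)$, the complement of an index set $\alpha$ is $\bar\alpha$, and $e$ is a vector of ones. We put

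$$S(M)=\mathrm{SOL}(0,M),\qquad T(M)=\{y\mid y\ge0,\ M^Ty\le0\}.$$

Whenever a vector is called $y$, the letter $v$ stands for $-M^Ty$. In statements about complexity $M$ is rational, and $\langle M\rangle$ is its encoding length.

**Definition 2.1.** *$M$ is* column sufficient *($M\in\mathrm{CSU}$) if the products $x_i(Mx)_i$ are all zero whenever they are all nonpositive. It is* row sufficient *if $M^T\in\mathrm{CSU}$, and* sufficient *if it has both properties. It belongs to $\mathrm P_*(\kappa)$ if, for every $x$, the sum of the negative products plus $1+4\kappa$ times the sum of the positive products is nonnegative.*

**Definition 2.2.** *$M\in\mathrm E_0$ if each nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$. $M\in\mathrm E_1$ if for each nonzero $z\in S(M)$ there is a nonzero $y\in T(M)$ with*

$$\sigma(y)\subseteq\sigma(z),\qquad \sigma(v)\subseteq\sigma(Mz). \tag{2.1}$$

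*Finally, $\mathrm L=\mathrm E_0\cap\mathrm E_1$.*

This is Garcia's form [12] of Eaves' definition; see [1, Proposition 3.1].

**Definition 2.3.** *$M\in\mathrm R_1$ if $\mathrm{SOL}(q,M)$ is bounded for every $q$ in the interior of the cone $\mathrm{pos}[-M\ \ I]$ generated by the columns of $-M$ and $I$.*

Call $\alpha$ *admissible* for $z\in S(M)$ if $\sigma(z)\subseteq\alpha$ and $\sigma(Mz)\subseteq\bar\alpha$. A *certificate* for $\alpha$ is a nonzero $y\in T(M)$ with $\sigma(y)\subseteq\alpha$ and $\sigma(v)\subseteq\bar\alpha$. We collect the known results that we need.

**Proposition 2.1.**

(a) *$M\in\mathrm R_1$ if and only if every index set admissible for some nonzero $z\in S(M)$ has a certificate.*

(b) *$\mathrm E_1\subseteq\mathrm R_1$, and every copositive matrix in $\mathrm R_1$ belongs to $\mathrm E_1$.*

(c) *If $M\in\mathrm{CSU}$, then $M\in\mathrm E_0$ and $S(M)$ is convex.*

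(d) *$\mathrm{CSU}\cap\mathrm Q_0=\mathrm{CSU}\cap\mathrm R_1$.*

Part (a) combines Corollary 3.1 and Lemma 3.5 of [1]. Part (b) follows from Propositions 3.2 and 4.1 of [1] and the remark after Lemma 3.1 there. Part (c) is in [7]. Part (d) combines [1, Theorem 4.1] with the inclusion $\mathrm E_0\cap\mathrm R_1\subseteq\mathrm Q_0$ of Doverspike [9].

The *pattern* of $z\in S(M)$ is the pair $(\sigma(z),\sigma(Mz))$, and $\Phi(M)$ is the number of patterns. Condition (2.1) depends on $z$ only through its pattern.

Suppose $M\in\mathrm{CSU}$. By convexity there is a *maximal pattern* $(\alpha_1,\alpha_2)$ containing all the others, and

$$S(M)=\{z\mid z\ge0,\ Mz\ge0,\ \sigma(z)\subseteq\alpha_1,\ \sigma(Mz)\subseteq\alpha_2\}. \tag{2.2}$$

So $S(M)$ is a pointed polyhedral cone with $\Phi(M)$ nonempty faces. We call $z$ *extreme* if it spans an extreme ray of this cone. For such $z$,

$$\sigma(x)\subseteq\sigma(z),\quad \sigma(Mx)\subseteq\sigma(Mz)\quad\Longrightarrow\quad x\in\mathbb Rz, \tag{2.3}$$

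because $z\pm\lambda x\in S(M)$ for small $\lambda$. The pattern of any nonzero element of $S(M)$ contains the pattern of an extreme one.

We use the Strong Exponential Time Hypothesis (SETH) [13] in the form supplied by the sparsification lemma [14]. For every $\eta>0$ there is a constant $C_\eta$ such that satisfiability of CNF formulas with $\nu$ variables and at most $C_\eta\nu$ clauses cannot be decided in time $O(2^{(1-\eta)\nu})$.

## 3. Preliminary results

The first two lemmas prepare the characterization, and the remaining three prepare the lower bounds.

Fix a nonzero $z\in S(M)$, and let $J=J(z)$ be the set of indices $j$ with $z_j=(Mz)_j=0$. Define

$$V(z)=\{y\mid y_i=0\text{ for }i\in\sigma(Mz),\ \ v_i=0\text{ for }i\in\sigma(z)\}.$$

For $y\in T(M)$ we have $0\le y^TMz=-v^Tz\le0$. Hence $T(M)\subseteq V(z)$. For a positive vector $d\in\mathbb R^J$, let

$$\Lambda(z,d)=\{y\in V(z)\mid v_j=d_jy_j\text{ for all }j\in J\}.$$

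**Definition 3.1.** *A nonzero $y\in T(M)$ is* balanced *for $z$ if $\sigma(y)\cap J=\sigma(v)\cap J$. This common set is the* defect *of $y$.*

The balanced vectors are exactly the nonzero elements of $T(M)$ that lie in some $\Lambda(z,d)$. Those with empty defect are exactly those that satisfy (2.1).

**Lemma 3.1.** *Every index set admissible for $z$ has a certificate if and only if*

$$\Lambda(z,d)\cap T(M)\ne\{0\}\quad\text{for every }d>0. \tag{3.1}$$

*Proof.* Suppose each admissible $\alpha$ has a certificate $y^\alpha$. Fix $d>0$ and put $h(y)=(v_j-d_jy_j)_{j\in J}$. Then $h(y^\alpha)_j\le0$ for $j\in\alpha$, and $h(y^\alpha)_j\ge0$ for $j\notin\alpha$. For any $c\in\mathbb R^J$, the admissible set $\alpha=\sigma(z)\cup\{j\in J\mid c_j>0\}$ therefore gives $c^Th(y^\alpha)\le0$. By the separation theorem, $0$ is a convex combination of the vectors $h(y^\alpha)$. The same combination of the $y^\alpha$ is a nonzero element of $\Lambda(z,d)\cap T(M)$.

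Conversely, assume (3.1) and let $\alpha$ be admissible. Take $d_j=\tau$ on $J\cap\alpha$ and $d_j=1/\tau$ on $J\setminus\alpha$. Choose $y\in\Lambda(z,d)\cap T(M)$ with $e^Ty=1$. Any limit point of these vectors as $\tau\downarrow0$ is a certificate for $\alpha$. □

**Lemma 3.2.** *Let $M\in\mathrm{CSU}$ and let $z$ be extreme.*

(a) *For every $d>0$, the space $\Lambda(z,d)$ is a line. It is spanned by a vector $\varphi(d)$ whose entries are polynomials of degree at most one in each $d_j$.*

(b) *If $0\neq y\in\Lambda(z,d)$, then $y_i\ne0$ for $i\in\sigma(z)$ and $v_i\ne0$ for $i\in\sigma(Mz)$.*

*Proof.* (a) Let $\beta=\sigma(z)\cup J$. Let $D$ be diagonal, with entries $d_j$ on $J$ and zeros elsewhere. Then $\Lambda(z,d)$ is the left null space of $(M+D)_{\beta\beta}$, padded with zeros.

Suppose $\sigma(x)\subseteq\beta$ and $((M+D)x)_\beta=0$. Then $x_i(Mx)_i=-D_{ii}x_i^2\le0$ for all $i$. Column sufficiency gives $x_J=0$, and hence $(Mx)_J=0$. By (2.3), $x$ is a multiple of $z$. So the right null space of $(M+D)_{\beta\beta}$ is the line spanned by $z_\beta$, and the left null space is a line too.

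The adjugate of $(M+D)_{\beta\beta}$ is thus the product of $z_\beta$ with a nonzero left null vector. Take for $\varphi(d)$ its row with a fixed index in $\sigma(z)$, padded with zeros.

(b) Otherwise $y_i=v_i=0$ for some $i\notin J$. Put $\beta'=\beta\cup\{i\}$ and $D'=D+e_ie_i^T$. Then $y_{\beta'}$ is a left null vector of $(M+D')_{\beta'\beta'}$. Hence there is $x\neq0$ with $\sigma(x)\subseteq\beta'$ and $((M+D')x)_{\beta'}=0$. As in (a), both $x$ and $Mx$ vanish on $J\cup\{i\}$, and $x$ is a multiple of $z$. Since $z_i+(Mz)_i>0$, this forces $x=0$, a contradiction. □

We turn to the matrices used in the lower bounds. Given $G\in\mathbb R^{m\times l}$, $g\in\mathbb R^l$ and $\varepsilon>0$, set

$$M=\begin{bmatrix}0&-G^T&-g+\varepsilon e_1\\ G&0&0\\ g^T&0&1\end{bmatrix},\qquad H=\begin{bmatrix}I\\ G\end{bmatrix},\qquad C=\{x\mid Hx\ge0\}. \tag{3.2}$$

For $\xi=(x,u,s)$ we have $\xi^TM\xi=\varepsilon x_1s+s^2$. So $M$ is copositive, and deleting $\varepsilon$ from one entry makes it positive semidefinite.

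Call $x\ne0$ *elementary* if every $x'$ with $\sigma(Hx')\subseteq\sigma(Hx)$ is a multiple of $x$. The elementary vectors in $C$ are the generators of its extreme rays. Every $x$ has a *conformal decomposition* [20]: it is a sum of elementary vectors $x^c$ such that each nonzero entry of $Hx^c$ has the sign of the corresponding entry of $Hx$.

Call an elementary vector *critical* if $g^Tx=0$ and $x_1\ne0$.

**Lemma 3.3.** *Let $0<\theta\le\frac12$, and assume that*

$$\varepsilon|x_1|\le\theta\,|g^Tx|\quad\text{for every elementary }x\text{ with }g^Tx\ne0. \tag{3.3}$$

*Then the matrix (3.2) has the following properties.*

(a) *$M\in\mathrm{CSU}$.*

(b) *If there is no critical vector, then $M\in\mathrm P_*(\theta)$.*

(c) *If $C$ contains a critical vector, then $M\notin\mathrm Q_0\cup\mathrm R_1$.*

(d) *If $H\hat x>0$ for some $\hat x$, then $S(M)=\{(x,0,0)\mid x\in C,\ g^Tx\ge0\}$. If in addition $C$ contains no critical vector, then $M\in\mathrm L$.*

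*Proof.* Write $\tilde g=g-\varepsilon e_1$. For $\xi=(x,u,s)$ put $\zeta=(-G^Tu-s\tilde g,\ u)$. The products $\xi_i(M\xi)_i$ are the numbers $(Hx)_i\zeta_i$, followed by $s(g^Tx+s)$. Moreover,

$$(Hx')^T\zeta+s\,\tilde g^Tx'=0\quad\text{for every }x'\in\mathbb R^l. \tag{3.4}$$

(a) Suppose all the products are nonpositive. If $s\ne0$, then $s\,g^Tx<0$. Some term $x'$ of a conformal decomposition of $x$ then has $s\,g^Tx'<0$, and (3.3) gives $s\,\tilde g^Tx'<0$. By conformality, $(Hx')_i\zeta_i\le0$ for all $i$. This contradicts (3.4). Hence $s=0$, the products sum to zero, and they all vanish.

(b) Decompose $x=\sum_cx^c$ conformally. By (3.3) and the absence of critical vectors, we can write $\tilde g^Tx^c=\lambda_c\,g^Tx^c$ with $\lambda_c\in[1-\theta,1+\theta]$. The vector $x'=\sum_cx^c/\lambda_c$ satisfies

$$\tilde g^Tx'=g^Tx,\qquad (Hx')_i=\omega_i(Hx)_i,\qquad \frac1{1+\theta}\le\omega_i\le\frac1{1-\theta}. \tag{3.5}$$

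Give the last index the weight $\omega_n=1$. Then (3.4) becomes $\sum_i\omega_i\xi_i(M\xi)_i=s^2\ge0$. Thus $M\in\mathrm P_*(\kappa)$ with $1+4\kappa=(1+\theta)/(1-\theta)$. Since $\theta\le\frac12$, we have $\kappa\le\theta$.

(c) Let $x\in C$ be critical. Then $z=(x,0,0)$ belongs to $S(M)$, and $Mz=(0,Gx,0)$. A vector satisfying (2.1) has the form $y=(x',0,0)$, with $v=(0,Gx',\tilde g^Tx')$. The support conditions give $x'=\lambda x$ and $0=\tilde g^Tx'=-\lambda\varepsilon x_1$. So $y=0$, and $M\notin\mathrm E_1$. Now apply parts (b) and (d) of Proposition 2.1.

(d) If $\xi\in S(M)$, then $\varepsilon x_1s+s^2=0$, so $s=0$. Also $\zeta\ge0$, and (3.4) with $x'=\hat x$ gives $\zeta=0$. Hence $u=0$, and the description of $S(M)$ follows.

If $0\neq(x,0,0)\in S(M)$, then all terms of a conformal decomposition of $x$ lie in $C$. When none of them is critical, the construction in (b) again gives $x'$ satisfying (3.5). Then $y=(x',0,0)$ is a nonzero element of $T(M)$ satisfying (2.1). So $M\in\mathrm E_1$, and $M\in\mathrm E_0$ by (a). □

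For the sharp lower bound we need a polytope whose vertices carry out a computation, with few vertices to spare. Its building block is as follows. Let $K\ge2$ and $p\ge1$ be integers, and put $R=(p+2)K^2$. Consider the following system in the variables $(t,r_0,\dots,r_p)$, with parameters $b_{cj}$:

$$\begin{aligned}
&1\le t\le K,\qquad r_0+\dots+r_p\le R,\\
&r_0\ge c^2+(2c+1)(t-c) &&(1\le c<K),\\
&r_j\ge c^2+\Bigl(2c+\tfrac{j}{p+1}\Bigr)(t-c)+b_{cj} &&(1\le c\le K,\ 1\le j\le p).
\end{aligned} \tag{3.6}$$

Put $\rho_j=r_j-r_0$ and $\psi=\rho_1+\dots+\rho_p$.

**Lemma 3.4.** *For $b=0$, system (3.6) defines a polytope $F$ in the open positive orthant with at most $(p+2)^2K$ vertices. Exactly $p+2$ inequalities are tight at each vertex. The vertices at which $\psi=0$ are precisely the points $(c,c^2,\dots,c^2)$, $c=1,\dots,K$. At every other vertex,*

$$\frac1{2(p+1)^2}\le|\psi|\le pR .$$

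*Proof.* Write the lower bounds as $r_j\ge f_j(t)$. The function $f_0$ interpolates $t^2$ linearly between integers, so its breakpoints are $2,\dots,K-1$. For $j\ge1$, the breakpoints of $f_j$ are

$$c+\frac12+\frac{j}{2(p+1)},\qquad 1\le c<K .$$

All these breakpoints are distinct from one another and from the endpoints $1$ and $K$. Comparing slopes shows that, for $j\ge1$, we have $f_j=f_0$ at the integers of $[1,K]$ and $f_j<f_0$ elsewhere in that interval. All the $f_j$ take values in $[1,K^2]$ there.

Since $R>(p+1)K^2$, at most $p+1$ of the $p+2$ equations $r_j=f_j(t)$ $(0\le j\le p)$ and $\sum_jr_j=R$ can hold at once. A breakpoint or endpoint contributes at most one further tight inequality. So at a vertex exactly $p+2$ inequalities are tight, $t$ is a breakpoint or endpoint, and exactly one of those equations fails. This gives the bound on the number of vertices.

If $r_j=f_j(t)$ for all $j$, then $\psi=0$ for integral $t$ and $\psi<0$ otherwise. If $r_j>f_j(t)$ for some $j\ge1$, then $\psi=R-(p+1)r_0>0$. If $r_0>f_0(t)$, then $r_0\ge R-pK^2>K^2$, so $\psi<0$. Finally, all coordinates of a vertex lie in $[1,R]$ and are integral multiples of $1/(2(p+1)^2)$. □

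**Lemma 3.5.** *Let integers $a^i_{cj}$ be given for $1\le i\le k$, $1\le c\le K$ and $1\le j<p$, where $K,p\ge2$. In polynomial time one can construct a column sufficient matrix $M$ of the form (3.2), together with its maximal pattern, such that $\Phi(M)\le K^k2^{O(kp)}$ and the following holds. If*

$$\sum_{j<p}\ \prod_{i=1}^k a^i_{c_ij}=0 \tag{3.7}$$

*for some $c_1,\dots,c_k$, then $M\notin\mathrm Q_0\cup\mathrm R_1$. Otherwise $M\in\mathrm L$.*

*Proof.* Take $k$ copies of (3.6), marked by superscripts. Put $\rho^0_j=1$, and couple the copies by setting

$$b^i_{cj}=\tau\,a^i_{cj}\,\rho^{i-1}_j\quad(j<p),\qquad
b^i_{cp}=\begin{cases}-\sum_{j<p}b^i_{cj}&\text{if }i<k,\\ 0&\text{if }i=k.\end{cases}$$

For fixed $\tau$ this is a system of linear inequalities. Call its solution set $P_\tau$. Let $W=4(p+1)^3R$ and $\Psi=\sum_iW^i\psi^i$, where $W^i$ is the $i$th power of $W$.

By Lemma 3.4, $P_0=F^k$ is a polytope with nondegenerate vertices. Call a vertex *marked* if every $\psi^i$ vanishes there. The marked vertices are indexed by the sequences $(c_1,\dots,c_k)$. At an unmarked vertex, the last nonzero term of $\Psi$ outweighs the sum of the earlier ones, so $\Psi\ne0$.

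Form the augmented coefficient matrix of the system, append rows for $\Psi$ and for the coordinate functions, and clear denominators. Its minors are integer polynomials in $\tau$. The determinant expansion gives a computable bound $Q$, of polynomial encoding length, on the sum of the absolute values of the coefficients of any one of them. Fix $\tau=1/(2Q)$. Every minor that is nonzero at $0$ then has the same sign at $\tau$.

By Cramer's rule, the basis of each vertex of $P_0$ defines a nondegenerate vertex of $P_\tau$ with positive coordinates. Moreover, $\Psi$ remains nonzero at the unmarked ones. Dropping any inequality from such a basis gives an edge of $P_\tau$ that ends at the same neighboring basis as in $P_0$. Since the graph of a pointed polyhedron is connected, $P_\tau$ has no other vertices and is bounded.

At the marked vertex $(c_1,\dots,c_k)$ of $P_\tau$, the tight inequalities give $t^i=c_i$, $r^i_0=c_i^2$ and $\rho^i_j=b^i_{c_ij}$. Hence $\psi^i=0$ for $i<k$, and

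$$\Psi=(W\tau)^k\sum_{j<p}\prod_{i=1}^ka^i_{c_ij}.$$

So $\Psi$ vanishes at some vertex of $P_\tau$ if and only if (3.7) has a solution.

Homogenize with a new first coordinate $x_1$. The cone over $P_\tau$ takes the form $C$ of (3.2) with $G$ integral, and $\Psi$ becomes $g^Tx$ with $g$ integral. An interior point of $P_\tau$ gives $H\hat x>0$. Every elementary vector is proportional to an integral vector whose entries are, up to sign, minors of $H$. If $Q'$ is Hadamard's bound for these minors, then (3.3) holds with $\theta=\frac12$ and $\varepsilon=1/(2\lceil Q'\rceil)$.

The critical vectors in $C$ correspond to the vertices with $\Psi=0$. Lemma 3.3 now gives the assertions about membership. It also gives a linear description of $S(M)$, from which the maximal pattern is found by linear programming.

Finally, each face of $S(M)$ comes from intersecting a face of $C$ with $\{g^Tx\ge0\}$ or with $\{g^Tx=0\}$. The simple polytope $P_\tau$ has at most $((p+2)^2K)^k$ vertices, each lying in $2^{k(p+2)}$ faces. This gives the bound on $\Phi(M)$. □

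## 4. The main results

We begin with the extension of Eaves' condition.

**Theorem 4.1.** *A column sufficient matrix $M$ belongs to $\mathrm Q_0$ if and only if the following hold for every extreme $z\in S(M)$:*

(i) *some vector is balanced for $z$;*

(ii) *all vectors balanced for $z$ have the same defect $\delta$;*

(iii) *the submatrix of $M$ with rows $\sigma(z)\cup\delta$ and columns $\sigma(z)\cup(J(z)\setminus\delta)$ has rank $|\sigma(z)|-1$.*

*It belongs to $\mathrm L$ if and only if, in addition, $\delta=\emptyset$ for every extreme $z$.*

*Proof.* An index set admissible for a nonzero element of $S(M)$ is admissible for an extreme one. By Proposition 2.1 and Lemma 3.1, $M\in\mathrm Q_0$ if and only if (3.1) holds for every extreme $z$. We fix such a $z$ and show that (3.1) is equivalent to (i)–(iii).

For $\delta\subseteq J$, let

$$U=\{y\in V(z)\mid y_j=v_j=0\text{ for }j\in J\setminus\delta\}.$$

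This is the left null space of the submatrix in (iii), padded with zeros. So (iii) says that $\dim U=|\delta|+1$.

Assume (3.1). Then (i) holds. For each $d>0$, one of $\pm\varphi(d)$ is a nonzero element of $T(M)$. Hence $e^T\varphi(d)$ never vanishes, and so has constant sign. We may therefore assume that $\varphi(d)\in T(M)$ for all $d>0$.

An affine function that is nonnegative on $(0,\infty)$ and has a zero there is identically zero. Applying this to one variable at a time, we see that each entry of $\varphi(d)$ is either always positive or always zero. Every balanced vector is a positive multiple of some $\varphi(d)$, so (ii) follows.

Now each line $\Lambda(z,d)$ lies in $U$, where it is cut out by the $|\delta|$ equations $v_j=d_jy_j$, $j\in\delta$. Thus $\dim U\le|\delta|+1$. On the other hand, consider the smooth map

$$y\mapsto(v_j/y_j)_{j\in\delta}\qquad\text{on }\{y\in U\mid e^Ty=1,\ y_\delta>0\}.$$

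Its image contains the open positive orthant of $\mathbb R^\delta$, and its domain has dimension $\dim U-1$. So $\dim U\ge|\delta|+1$, which proves (iii).

Conversely, assume (i)–(iii). For any $d>0$, the same $|\delta|$ equations have a nonzero solution in $U$. By Lemma 3.2(a), it follows that $\Lambda(z,d)\subseteq U$. Let $\mathcal D$ be the set of $d>0$ with $\Lambda(z,d)\cap T(M)\ne\{0\}$. It is nonempty by (i). It is closed in the open orthant, as one sees by normalizing $e^Ty=1$ and passing to a limit.

To see that $\mathcal D$ is open, let $d\in\mathcal D$ and let $y=\pm\varphi(d)$ lie in $T(M)$. By (ii) and Lemma 3.2(b), $y$ is positive on $\sigma(z)\cup\delta$ and $v$ is positive on $\sigma(Mz)\cup\delta$. These strict inequalities persist for nearby $d$. All other entries of $y$ and $v$ vanish throughout $U$. So $\mathcal D$ is open, and (3.1) follows by connectedness.

For the last assertion, recall that $\mathrm{CSU}\subseteq\mathrm E_0$ and $\mathrm L\subseteq\mathrm Q_0$. Condition (2.1) need only be checked for extreme $z$, and it asks precisely for a balanced vector with empty defect. □

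If $M$ is also row sufficient, then $y_jv_j=0$ for all $y\in T(M)$ and all $j$, so every defect is empty. This is the situation of [1].

**Corollary 4.1.** *Let $M\in\mathrm{CSU}$. For a given extreme $z$, conditions (i)–(iii) can be tested with at most $(n+1)^2$ linear programs and one rank computation. Given $M$ and its maximal pattern, membership in $\mathrm Q_0$ and in $\mathrm L$ can be decided in time $\Phi(M)\langle M\rangle^{O(1)}$.*

*Proof.* For $I\subseteq J$, let $T_I=\{y\in T(M)\mid y_I=v_I=0\}$. One linear program finds $y\in T_I$ for which the support of $(y,v)$ is largest. Replace $I$ by $\{j\in J\mid y_jv_j=0\}$, and repeat until $I$ no longer grows. This takes at most $n+1$ rounds and never removes a balanced vector from $T_I$. If the final $y$ is zero, the original $T_I$ contains no balanced vector. Otherwise $y$ is balanced, and its defect contains the defects of all balanced vectors in the original $T_I$.

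Starting from $I=\emptyset$ tests (i) and finds the largest defect $\delta$. Condition (ii) holds exactly when the procedure started from $\{j\}$ returns zero for every $j\in\delta$.

To list the faces of (2.2), use backtracking [11]. Decide in turn whether each inequality is tight or strict, and discard inconsistent choices by linear programming. Every surviving partial choice extends to a pattern, so $O(n\Phi(M))$ linear programs suffice. Apply the test to the one-dimensional faces. □

*Remark.* Let $A$ be a P-matrix of order $n-1$, and put

$$M=\begin{bmatrix}0&-a^T\\0&A^T\end{bmatrix}.$$

Then $M\in\mathrm{CSU}$, and $S(M)$ is a single ray. By Proposition 2.1, $M\in\mathrm Q_0$ exactly when every complementary basic solution of $w+Ax=a$ is nonnegative. This is the weak form of the $n$-step condition of Pang and Chandrasekaran [19]. Morris and Lawrence [18] related its strict form to combinatorial cubes. Theorem 4.1 may be viewed as an extension of that picture to arbitrary column sufficient matrices.

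For $A=I$ and $a=e$, the cone $T(M)$ is the cone over a cube. Proposition 2.1(a) then requires $2^{n-1}$ pairwise nonproportional certificates, although $\Phi(M)=2$.

We now come to the lower bounds.

**Theorem 4.2.** *Fix $\kappa>0$, and let $\mathrm Y$ be any class with*

$$\mathrm P_*(\kappa)\subseteq\mathrm Y\subseteq\mathrm Q_0\cup\mathrm R_1 .$$

*Then deciding membership in $\mathrm Y$ is strongly coNP-hard. This remains true for copositive, column sufficient matrices that differ from a positive semidefinite matrix in one entry.*

*Proof.* Consider a strongly connected loopless digraph with $\nu\ge2$ nodes and a distinguished arc. It is NP-complete to decide whether a directed Hamiltonian cycle passes through that arc. (Split one node in the directed Hamiltonian cycle problem [15].)

The underlying graph has no bridge, so it has a spanning tree avoiding the distinguished arc. Let $x$ list the flows on the arcs outside the tree, with $x_1$ the flow on the distinguished arc. The circulations are then the vectors $Hx=(x,Gx)$, where $G$ has entries $0,\pm1$. Up to scaling, the elementary vectors correspond to the signed incidence vectors of simple cycles of the underlying graph. Define $g$ by

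$$g^Tx=\nu x_1-e^THx,$$

and fix a positive rational $\varepsilon=\theta\le\min\{\kappa,\frac12\}$. On a signed cycle, $g^Tx$ is an integer and $|x_1|\le1$. So (3.3) holds.

A cycle with $x_1=1$ is critical exactly when its forward arcs outnumber its backward arcs by $\nu$. This means that it is a directed Hamiltonian cycle, and in that case $x\in C$. By Lemma 3.3, the matrix (3.2) is column sufficient. It lies outside $\mathrm Q_0\cup\mathrm R_1$ if the required cycle exists, and in $\mathrm P_*(\kappa)$ otherwise. Its entries are $O(\nu)$ in size and have a fixed common denominator. □

The theorem applies to $\mathrm P_*(\kappa)$ itself, to the sufficient and row sufficient matrices, and to L, $\mathrm E_1$, $\mathrm R_1$ and $\mathrm Q_0$. Unless P = NP, it does not extend to $\kappa=0$. For column sufficient inputs, membership in $\mathrm Q_0$ is in fact coNP-complete, since an index set violating Proposition 2.1(a) can be verified by two linear programs.

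Our last theorem matches the dependence on $\Phi(M)$ in Corollary 4.1.

**Theorem 4.3.** *Assume SETH, and let $0<\eta<1$ and $\gamma\ge1$. No deterministic algorithm, given $M\in\mathrm{CSU}$ and its maximal pattern, distinguishes $M\in\mathrm L$ from $M\notin\mathrm Q_0\cup\mathrm R_1$ in time*

$$O\bigl(\Phi(M)^{1-\eta}\langle M\rangle^{\gamma}\bigr).$$

*This remains true when $M$ is copositive and differs from a positive semidefinite matrix in one entry.*

*Proof.* Suppose there is such an algorithm. Consider formulas with $\nu$ variables and $O(\nu)$ clauses, where the implied constant is arbitrary but fixed. Let $k$ be a constant to be chosen. Split the variables into $k$ blocks, padded to equal size, so that each block has $K=2^{\lceil\nu/k\rceil}$ assignments.

Repeating clauses if necessary, arrange them in an $h\times h$ array with $h=O(\sqrt\nu)$. Let $\pi_1,\dots,\pi_h$ be the first $h$ primes greater than $h$. Their product $\Pi$ is $2^{O(h\log h)}$. By the Chinese remainder theorem, choose integers $0\le a^i_{cj}<\Pi$ such that, for $1\le j,l\le h$,

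$$a^i_{cj}\equiv\begin{cases}0\pmod{\pi_l}&\text{if assignment }c\text{ of block }i\text{ satisfies clause }(j,l),\\ 1\pmod{\pi_l}&\text{otherwise.}\end{cases}$$

Modulo $\pi_l$, the sum $\sum_{j\le h}\prod_ia^i_{c_ij}$ equals the number of clauses in column $l$ violated by the assignment $(c_1,\dots,c_k)$. That number is less than $\pi_l$. So the assignment satisfies the formula exactly when the sum equals $\mu\Pi$ for some integer $\mu$, necessarily with $0\le\mu\le h\Pi^{k-1}$.

For each such $\mu$, append the entries $a^1_{c,h+1}=-\mu\Pi$ and $a^i_{c,h+1}=1$ for $i>1$. This gives $2^{o(\nu)}$ instances of (3.7), with $p=h+2$. The formula is satisfiable if and only if one of them has a solution.

Apply Lemma 3.5 to each instance. The resulting matrices have $\Phi(M)\le2^{\nu+o(\nu)}$. Their encoding length and construction time are at most $2^{\gamma_0\nu/k+o(\nu)}$, for an absolute constant $\gamma_0$. Choose $k\ge2\gamma\gamma_0/\eta$. The assumed algorithm then decides satisfiability in total time $2^{(1-\eta/2)\nu+o(\nu)}$. The saving $\eta/2$ does not depend on the clause density, which contradicts SETH. □

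The number of extreme rays of $S(M)$ is at most $\Phi(M)$. The lower bound therefore also holds with the number of extreme rays in place of $\Phi(M)$.

*Remark.* Corollary 4.1 takes the maximal pattern as part of its input, and Theorem 4.3 grants the same information. We do not know whether this pattern can be computed in polynomial time for every column sufficient matrix. We cannot even say whether, for such matrices, $S(M)=\{0\}$ can be decided in polynomial time.

## References

1. Adler, I., Cottle, R.W., Verma, S.: Sufficient matrices belong to L. Math. Program. **106**, 391–401 (2006)
2. Adler, I., Cottle, R.W., Verma, S.: New characterizations of row sufficient matrices. Linear Algebra Appl. **430**, 2950–2960 (2009)
3. Aganagić, M., Cottle, R.W.: A constructive characterization of Q₀-matrices with nonnegative principal minors. Math. Program. **37**, 223–231 (1987)
4. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
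5. Chandrasekaran, R., Kabadi, S.N., Murty, K.G.: Some NP-complete problems in linear programming. Oper. Res. Lett. **1**, 101–104 (1982)
6. Cottle, R.W., Pang, J.-S., Stone, R.E.: The linear complementarity problem. Academic Press, Boston, 1992
7. Cottle, R.W., Pang, J.-S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
8. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
9. Doverspike, R.D.: Some perturbation results for the linear complementarity problem. Math. Program. **23**, 181–192 (1982)
10. Eaves, B.C.: The linear complementarity problem. Manage. Sci. **17**, 612–634 (1971)
11. Fukuda, K., Liebling, T.M., Margot, F.: Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron. Comput. Geom. **8**, 1–12 (1997)
12. Garcia, C.B.: Some classes of matrices in linear complementarity theory. Math. Program. **5**, 299–310 (1973)
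13. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
14. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
15. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of computer computations, pp. 85–103. Plenum, New York, 1972
16. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A unified approach to interior point algorithms for linear complementarity problems. Lecture Notes in Computer Science 538. Springer, Berlin, 1991
17. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
18. Morris, W.D., Lawrence, J.: Geometric properties of hidden Minkowski matrices. SIAM J. Matrix Anal. Appl. **10**, 229–232 (1989)
19. Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study **25**, 13–27 (1985)
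20. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial mathematics and its applications, pp. 104–127. University of North Carolina Press, Chapel Hill, 1969
21. Tseng, P.: Co-NP-completeness of some matrix classification problems. Math. Program. **88**, 183–192 (2000)
22. Väliaho, H.: P∗-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
23. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348**, 357–365 (2005)
24. Williams, R.: On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In: Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, pp. 1207–1215 (2018)
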